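# A Coordinate Gradient Descent Method with Kernel Scaling and a Data-Independent Linear Rate for Support Vector Machines Training

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tseng and Yun proved that their coordinate gradient descent method for linearly constrained smooth optimization converges linearly under a local error bound. For support vector machines (SVMs), their rate and its later refinements contain a condition number that the data can make arbitrarily large. We remove this dependence for Matérn kernels, and more generally Sobolev kernels, of every noninteger order in fixed dimension. For $n$ variables, arbitrary bounds, and a fixed number of linear equations, we show that the Gauss-Southwell-$q$ rule can use a dense kernel matrix for scaling and still be satisfied, with constant $c/n$, by a working set of bounded size. This gives an explicit rate under the hypotheses of Tseng and Yun, with the error bound measured in the kernel metric. For SVM training, every iteration reduces the objective error by the factor $1-c/n$, where $c$ is independent of the data, the labels, the bandwidth, and the penalty parameter. An iteration takes $O(n)$ expected amortized operations, up to logarithmic factors. The order $1/n$ is optimal. No data-independent rate is possible with exact updates of two variables when the kernel has order above 1, or of any bounded number of variables for the Gaussian kernel.

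**Key words.** Support vector machine, linear constraints, coordinate gradient descent, linear convergence rate, Matérn kernel, finiteness principle, Helly's theorem

## 1 Introduction

Given points $z_1,\dots,z_n\in\Re^p$, labels $a\in\{-1,1\}^n$, and a kernel $K$, an SVM is trained by solving the quadratic program (QP)

$$\min_x\ f(x)=\tfrac12x^TQx-e^Tx\quad\text{s.t.}\quad a^Tx=0,\ \ 0\le x\le Ce,\tag{1}$$

where $Q_{ij}=a_ia_jK(z_i,z_j)$, $e=(1,\dots,1)^T$, and $0<C\le\infty$. Because $Q$ is large and dense, the usual solvers change only a small *working set* of variables at a time [5, 15]. Problem (1) is an instance of

$$\min_x\ f(x)\quad\text{s.t.}\quad x\in X=\{x\in\Re^n\mid Ax=b,\ l\le x\le u\},\tag{2}$$

with $f$ smooth, $A\in\Re^{m\times n}$, and possibly infinite bounds.

Lin [12] obtained a linear rate for (1) assuming positive definiteness and nondegeneracy. Tseng and Yun [19, Theorem 5.1] dispensed with both assumptions. Their coordinate gradient descent (CGD) method for (2) chooses a working set that captures a fraction of the decrease predicted by a quadratic model with Hessian $D$. It converges linearly under a local error bound, which always holds for (1). They constructed small working sets for diagonal $D$ and asked whether a nondiagonal $D$ can be used efficiently [19, Section 8].

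Later work made the rates global and explicit. Wang and Lin [20] used global error bounds. Ramesh et al. [16] proved the factor $1-\mu/(L_2(n-1))$ for greedy pairs, where $\mu$ is a Polyak-Łojasiewicz modulus and $L_2$ a block Lipschitz constant. They also treated several constraints and a 1-norm rule. Recent analyses of cyclic and almost cyclic rules appear in [11, 22]. For unconstrained problems, larger blocks can remove the influence of the largest eigenvalues [14, 17].

All these linear rates depend on the conditioning of the problem. For a Matérn kernel of order $\nu$ on a uniform grid in the unit cube, the least eigenvalue of $Q$ has order $n^{-2\nu/p}$; see [21, Chapter 12]. Taking it as $\mu$ gives a bound of order $n^{1+2\nu/p}$ iterations per digit. Clustered data make the bound arbitrarily worse. Bounds without a condition number are known [13], but they are sublinear.

In this paper we allow $D$ to be a Sobolev kernel matrix on arbitrary points, plus a diagonal matrix. We prove that working sets of size $O(m+1)$ still capture a fraction $c/n$ of the predicted decrease (Proposition 6.1). Under the hypotheses of [19, Theorem 5.1], this gives an explicit rate whose error bound constant is measured in the norm defined by $D$ (Theorem 5.1). For (1) we can take $D=Q$, and that constant disappears:

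$$f(x^k)-f^*\le(1-c/n)^k\,(f(x^0)-f^*),\qquad k=0,1,\dots,\tag{3}$$

where $f^*$ is the optimal value (Theorem 5.2). Here $c$ and the working set size depend only on the type of kernel and on $p$. To our knowledge, this is the first data-independent linear rate for a decomposition method with bounded working sets that covers differentiable kernels of infinite rank. Our constants deteriorate very quickly with $p$ and $\nu$, so this is a complexity result for fixed dimension.

The proof uses duality to turn working set selection into a problem of fitting a smooth function through prescribed intervals. Such problems obey *finiteness principles*, which go back to Brudnyi and Shvartsman [1] and Fefferman [7]. We need the noninteger Hölder analogue of the smooth selection theorem of Fefferman, Israel and Luli [8], and we prove it by adapting their argument. For kernel linear systems without bounds, small subsets of points at many scales were used earlier in [6, 18].

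In our notation, $\mathcal N=\{1,\dots,n\}$, $A_j$ is column $j$ of $A$, $\|\cdot\|$ is the Euclidean norm, and $\|x\|_D^2=x^TDx$. Distances in $\Re^p$ are measured in the maximum norm $|z|$, whose open balls are $B(z,r)$. For a multi-index $\alpha$, $|\alpha|$ is its degree. We write $\lesssim$ for an inequality up to a constant that depends only on the kernel, including $p$ and $\nu$, unless stated otherwise.

## 2 A Coordinate Gradient Descent Method with Kernel Scaling

Fix a noninteger $\nu>0$ and let $s=\nu+p/2$. We call

$$K(z,z')=\int_{\Re^p}\exp(\mathrm i\,\xi^T(z-z'))\,\hat K(\xi)\,d\xi\tag{4}$$

a *Sobolev kernel of order $\nu$* if $\hat K$ is even and $\hat K(\xi)(1+\|\xi\|^2)^s$ lies between two positive constants. The Matérn kernels are the standard examples. With $r=\|z-z'\|$, they include $\exp(-r)$, $(1+r)\exp(-r)$, and $(1+r+r^2/3)\exp(-r)$, of orders $\frac12,\frac32,\frac52$. A bandwidth is absorbed by rescaling the points.

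A *kernel scaling matrix* is a matrix of the form

$$D=[a_ia_jK(z_i,z_j)]_{i,j\in\mathcal N}+\operatorname{diag}(\lambda),\qquad a\in\Re^n,\quad\lambda\ge0.\tag{5}$$

The points are arbitrary and may coincide. This class contains $Q$ and all nonnegative diagonal matrices, and it is closed under multiplication by positive scalars.

For $x\in X$ and $\mathcal J\subseteq\mathcal N$, let

$$q_D(x;\mathcal J)=\min_d\left\{\nabla f(x)^Td+\tfrac12\|d\|_D^2\ \middle|\ x+d\in X,\ d_j=0\ \forall j\notin\mathcal J\right\},\tag{6}$$

and let $d_D(x;\mathcal J)$ be a minimizer. In all our uses this QP is bounded below, so a minimizer exists. Its optimality condition gives $-q_D(x;\mathcal J)\ge\frac12\|d_D(x;\mathcal J)\|_D^2$.

**CGD method with kernel scaling:**

Start from $x^0\in X$. At iteration $k=0,1,\dots$:

1. Select $\mathcal J^k$ satisfying
$$|\mathcal J^k|\le(m+1)\ell_0,\qquad q_D(x^k;\mathcal J^k)\le\frac cn\,q_D(x^k;\mathcal N).\tag{7}$$
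2. Set $x^{k+1}=x^k+d_D(x^k;\mathcal J^k)$.

The constants $\ell_0$ and $c$ come from Proposition 6.1, which shows that Step 1 is always possible. The second inequality in (7) is the Gauss-Southwell-$q$ rule of [19]. When $f$ is quadratic with Hessian $D$, Step 2 minimizes $f$ exactly over the working set.

## 3 Technical Preliminaries

In this section we dualize (6) and compare two norms on functions that interpolate $n$ values.

Let $\mathcal P$ be the space of polynomials on $\Re^p$ of degree less than $\nu$. Put $N=\dim\mathcal P$ and $\beta=\nu-\lfloor\nu\rfloor$. The Taylor polynomial of $F$ at $z$ is $T_zF\in\mathcal P$. Let $[F]$ be the largest $\beta$-Hölder constant of the derivatives of order $\lfloor\nu\rfloor$, and let $\|F\|_{C^\nu}=[F]+\max_{|\alpha|<\nu}\sup|\partial^\alpha F|$.

The *coefficients of $P\in\mathcal P$ at $(z,r)$* are the numbers $r^{|\alpha|-\nu}\partial^\alpha P(z)/\alpha!$. Their Euclidean norm is $|P|_{z,r}$. Thus

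$$(r/R)^\nu|P|_{z,r}\le|P|_{z,R}\le(r/R)^\beta|P|_{z,r}\qquad(r\le R).\tag{8}$$

Taylor's theorem gives

$$|P|_{z',r}\lesssim|P|_{z,r},\qquad|T_zF-T_{z'}F|_{z,r}\lesssim[F]\qquad(|z-z'|\lesssim r).\tag{9}$$

A *cutoff at $(z,r)$* is a smooth $\theta$, supported within distance $\lesssim r$ of $z$, with $|\partial^\alpha\theta|\lesssim r^{-|\alpha|}$ for $|\alpha|\le s+1$. For such $\theta$, the Leibniz rule gives

$$[\theta F]+\max_{|\alpha|<\nu}r^{|\alpha|-\nu}\sup|\partial^\alpha(\theta F)|\ \lesssim\ [F]+|T_zF|_{z,r}.\tag{10}$$

The reproducing kernel Hilbert space $\mathcal H$ of (4) is $H^s(\Re^p)$ with an equivalent norm [21, Corollary 10.13]. Since $\nu$ is not an integer, the Sobolev embedding theorem gives $\|h\|_{C^\nu}\lesssim\|h\|_{\mathcal H}$.

The first lemma expresses the predicted decrease as the cost of a fitting problem.

**Lemma 3.1** *Fix $x\in X$ and $D$ of the form (5), with $q_D(x;\mathcal N)>-\infty$. Let $g=\nabla f(x)$ and*

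$$\phi_j(t)=\sup\{-t\delta-\tfrac12\lambda_j\delta^2\mid l_j-x_j\le\delta\le u_j-x_j\}.$$

*Each $\phi_j$ is closed, convex, and nonnegative. For every $\mathcal J$,*

$$-q_D(x;\mathcal J)=\min_{h\in\mathcal H,\ y\in\Re^m}\Big\{\tfrac12\|h\|_{\mathcal H}^2+\sum_{j\in\mathcal J}\phi_j\big(g_j+a_jh(z_j)+A_j^Ty\big)\Big\}.\tag{11}$$

**Proof.** The function $\phi_j$ is a supremum of affine functions, one of which is zero. For $d$ feasible in (6), put $h_d=\sum_jd_ja_jK(\cdot,z_j)$. Then $\|d\|_D^2=\|h_d\|_{\mathcal H}^2+\sum_j\lambda_jd_j^2$. For all $h$ and $y$,

$$\tfrac12\|h_d\|_{\mathcal H}^2\ge\sum_jd_ja_jh(z_j)-\tfrac12\|h\|_{\mathcal H}^2,\qquad y^TAd=0.$$

These relations give "$\le$" in (11). Now let $d$ solve (6), let $h=h_d$, and let $y$ be a multiplier for $Ad=0$. The optimality conditions say that $d_j$ attains the supremum defining $\phi_j$ for each $j\in\mathcal J$. Hence equality holds. ∎

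The second lemma reverses the Sobolev embedding on a finite set. Its constant does not depend on the spacing of the points. The count in its proof is of the kind used for well-separated pair decompositions [2].

**Lemma 3.2** *For every $F\in C^\nu(\Re^p)$ and every set $E$ of at most $n$ points, there is an $h\in\mathcal H$ with $h=F$ on $E$ and $\|h\|_{\mathcal H}^2\lesssim n\|F\|_{C^\nu}^2$.*

**Proof.** Assume $\|F\|_{C^\nu}=1$. Choose $E_0\subseteq E_1\subseteq\cdots$, where $E_i$ is a maximal subset of $E$ with mutual distances at least $2^{-i}$. For each $i$, choose cutoffs $\theta_{i,z}$ at $(z,2^{-i})$, $z\in E_i$, that are supported in $B(z,2^{1-i})$ and sum to 1 on $E$. Define

$$h_0=\sum_{z\in E_0}\theta_{0,z}T_zF,\qquad h_i=\sum_{z\in E_i}\sum_{z'\in E_{i-1}}\theta_{i,z}\theta_{i-1,z'}(T_zF-T_{z'}F)\quad(i\ge1).$$

On $E$ we have $h_0+\dots+h_i=\sum_{z\in E_i}\theta_{i,z}T_zF$. For large $i$, this equals $F$ on $E$, and $h_i\equiv0$. Hence $h=\sum_ih_i$ interpolates $F$.

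Let $n_i$ be the number of nonzero terms in $h_i$. For $i\ge1$, such a term has $0<|z-z'|\le6\cdot2^{-i}$. Let $i'\le i$ be the first index with $z,z'\in E_{i'}$. Then $|z-z'|\ge2^{-i'}$, so $i\le i'+2$. Charge the term to one of the two points that first appears in $E_{i'}$. A point is charged for at most three values of $i$, and for boundedly many partners each time, because $E_i$ is separated. Thus $\sum_in_i\lesssim n$.

Let $t=\lfloor s\rfloor+1$. By (9), the derivatives of order $j\le t$ of each term in $h_i$ are $\lesssim2^{i(j-\nu)}$. The supports have volume $\lesssim2^{-ip}$ and bounded overlap. Therefore

$$\int2^{2is}(1+2^{-i}\|\xi\|)^{2t}|\hat h_i(\xi)|^2\,d\xi\lesssim n_i.$$

Since $0<s<t$, we also have $\sum_{i\ge0}2^{-2is}(1+2^{-i}\|\xi\|)^{-2t}\lesssim(1+\|\xi\|)^{-2s}$. The Cauchy-Schwarz inequality applied to $\hat h=\sum_i\hat h_i$ yields $\|h\|_{H^s}^2\lesssim\sum_in_i\lesssim n$. ∎

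## 4 A Finiteness Principle

Fix intervals $I_j\subseteq\Re$, $j\in\mathcal N$, possibly unbounded. A function $F$ *fits* $S\subseteq\mathcal N$ if $F(z_j)\in I_j$ for all $j\in S$. In this section we show that fitting all small subsets is enough to fit $\mathcal N$, at a bounded loss in norm.

For integer smoothness this is a theorem of [8]. Our induction follows the scheme of [7, 8], and uses transversal subspaces in the spirit of [3]. We give the details because we need noninteger $\nu$ and cannot enlarge the intervals.

For an integer $i\ge0$ and $M\ge1$, let $\Gamma_i(z,M)$ consist of those $P\in\mathcal P$ such that every $S$ with $|S|\le(N+1)^i$ is fitted by some $F$ with $[F]\le M$ and $T_zF=P$. This set is convex. It grows when $i$ decreases or $M$ increases.

**Lemma 4.1**

**(a)** *If $P\in\Gamma_{i+1}(z,M)$ and $|z'-z|\le r$, then some $P'\in\Gamma_i(z',M)$ satisfies $|P'-P|_{z,r}\lesssim M$.*

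**(b)** *Let $\eta_t(v)=(v_t-z_t)/r$, where $1\le t\le p$. If $P\pm W\in\Gamma_i(z,M)$ and $|W|_{z,r}\le1$, then $P+T_z(\eta_tW)\in\Gamma_i(z,M')$ with $M'\lesssim M$.*

**Proof.** (a) For $|S|\le(N+1)^i$, consider the convex set of all $T_{z'}F$ such that $F$ fits $S$, $[F]\le M$, and $T_zF=P$. Any $N+1$ of these sets intersect, by the hypothesis applied to the union of their index sets. Helly's theorem gives a common element $P'$, and (9) gives the bound.

(b) Given $S$, let $F_\pm$ correspond to $P\pm W$. Choose a cutoff $\theta$ at $(z,r)$ with $|\theta|\le1$ and $\theta=\eta_t$ near $z$. The function $\frac12(F_++F_-)+\frac\theta2(F_+-F_-)$ is a pointwise convex combination of $F_\pm$, so it fits $S$. It has the required Taylor polynomial, and (10) bounds its seminorm. ∎

A *label* is a set $\mathcal A$ of multi-indices of degree less than $\nu$. Write $\deg\mathcal A=\sum_{\alpha\in\mathcal A}|\alpha|$. A label $\mathcal B$ is *better* than $\mathcal A$ if $|\mathcal B|>|\mathcal A|$, or if $|\mathcal B|=|\mathcal A|$ and $\deg\mathcal B<\deg\mathcal A$. We call $\mathcal A$ *closed* if $\alpha\in\mathcal A$, $\alpha'\ge\alpha$ componentwise, and $|\alpha'|<\nu$ imply $\alpha'\in\mathcal A$. In that case the space $V_{\mathcal A}\subseteq\mathcal P$ spanned by the monomials with exponents outside $\mathcal A$ is invariant under translations and dilations.

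Let $U\subseteq\mathcal P$ have dimension $|\mathcal A|$. Take a basis of $U$ that is orthonormal for $|\cdot|_{z,r}$, and form its matrix of coefficients at $(z,r)$. Let $\pi_{\mathcal A}(U;z,r)$ be the absolute value of the minor indexed by $\mathcal A$, with $\pi_\emptyset=1$. The squares of all these minors sum to 1, so the largest is at least $2^{-N}$.

If $\pi_{\mathcal A}\ge1/M$, the singular values of the corresponding submatrix lie in $[1/M,1]$. For closed $\mathcal A$, it follows that $\mathcal P=U\oplus V_{\mathcal A}$, and both projections have norm at most $M+1$.

We say that $P$ has *type $(\mathcal A,i,M)$ at $(z,r)$*, with *witness* $U$, if $\dim U=|\mathcal A|$ and

$$\pi_{\mathcal A}(U;z,r)\ge1/M,\qquad P+\{W\in U\mid|W|_{z,r}\le1/M\}\subseteq\Gamma_i(z,M).\tag{12}$$

A type remains valid when $i$ decreases or $M$ increases. The next lemma describes how types change when we shrink the scale, add a direction, or move the base point.

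**Lemma 4.2** *For every $M\ge1$ there are $M'\ge1$ and $\epsilon\in(0,\frac12]$, depending only on $M,p,\nu$, with the following properties. Suppose $P$ has type $(\mathcal A,i,M)$ at $(z,r)$, with witness $U$.*

**(a)** *For $\rho\le r$, $P$ has type $(\mathcal B,i,2^NM)$ at $(z,\rho)$ with witness $U$, where $\mathcal B$ equals $\mathcal A$ or is better.*

**(b)** *Suppose $P+Y\in\Gamma_i(z,M)$, $|Y|_{z,r}\le1$, and $Y$ has distance at least $1/M$ from $U$ in this norm. Then $P+Y/3$ has type $(\mathcal B,i,M')$ at $(z,r)$ for some better $\mathcal B$.*

**(c)** *If $i\ge1$ and $|z'-z|\le\epsilon r$, then some $P'$ has type $(\mathcal A,i-1,M')$ at $(z',r)$, with $|P'-P|_{z,r}\le1$ and $\partial^\alpha(P'-P)(z)=0$ for all $\alpha\in\mathcal A$.*

**Proof.** (a) The inclusion in (12) persists by (8). Let $\mathcal B$ index the largest minor at $(z,\rho)$. If $\mathcal B$ is better than $\mathcal A$, we are done. Otherwise, passing from $r$ to $\rho$ multiplies $\pi_{\mathcal B}/\pi_{\mathcal A}$ by $(\rho/r)^{\deg\mathcal B-\deg\mathcal A}\le1$. This ratio was at most $M$, so $\pi_{\mathcal A}(U;z,\rho)\ge2^{-N}/M$.

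(b) By convexity, $\Gamma_i(z,M)$ contains $P+tY+W$ whenever $|t-\frac13|\le\frac16$, $W\in U$, and $|W|_{z,r}\le1/(2M)$. These points include a ball about $P+Y/3$, in the directions $U+\Re Y$, of radius $1/(6M(M+1))$. Let $\mathcal B$ index the largest minor of $U+\Re Y$.

(c) Inscribe a regular simplex with barycenter $P$ in the ball appearing in (12). By Lemma 4.1(a) and (8), its vertices can be moved into $\Gamma_{i-1}(z',M)$ by distances $\lesssim M\epsilon^\beta$ in $|\cdot|_{z,r}$.

Projection onto the coefficients indexed by $\mathcal A$ maps the original simplex onto a simplex containing the ball of radius $1/(NM^2)$ about the image of $P$. Hence, for $\epsilon$ small in terms of $M$, the new simplex contains a point $P'$ with the same $\mathcal A$-coefficients as $P$. As $\epsilon\to0$, the barycentric coordinates of $P'$ tend to equal weights, and the direction space of the new simplex tends to $U$, at rates depending only on $M,p,\nu$. Finally, the coefficients at $(z',r)$ and at $(z,r)$ are related by a linear map within $O(\epsilon)$ of the identity. The new direction space is therefore a witness for $P'$. ∎

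We now build local solutions by induction on the label.

**Lemma 4.3** *For every label $\mathcal A$ there is an integer $i(\mathcal A)$, depending only on $\mathcal A,p,\nu$, with the following property. If $P$ has type $(\mathcal A,i(\mathcal A),M)$ at $(z,r)$, then some $F$ on $B(z,\epsilon r)$ fits all $j$ with $z_j$ in this ball and satisfies*

$$[F]+|T_zF-P|_{z,r}\lesssim1.$$

*Here $\epsilon>0$ and the implied constant depend only on $M,p,\nu$.*

**Proof.** Assume the lemma for all labels better than $\mathcal A$. Let $i$ be the largest of their integers, or 0 if there are no such labels. We show that $i(\mathcal A)=i+3$ works. All constants below depend only on $M,p,\nu$.

*Step 1: reduction to a closed label.* Let $U$ be the witness. We claim that, for some constant $\kappa>0$, one of the following holds at $(z,r)$:

(i) for some unit vector $W\in U$ and some $t$, $T_z(\eta_tW)$ has distance at least $\kappa$ from $U$;

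(ii) $\pi_{\mathcal B}(U;z,r)\ge\kappa$ for a closed $\mathcal B$ with $|\mathcal B|=|\mathcal A|$ and $\deg\mathcal B\le\deg\mathcal A$.

Normalize $(z,r)=(0,1)$. If no $\kappa$ worked, compactness of the Grassmannian would give a subspace $U$ that is invariant under truncated multiplication by each coordinate, has $\pi_{\mathcal A}\ne0$, and has $\pi_{\mathcal B}=0$ for every $\mathcal B$ allowed in (ii).

Order the monomials by degree and then lexicographically. Let $\mathcal B$ consist of the exponents of the lowest monomials of nonzero elements of $U$. Invariance makes $\mathcal B$ closed. It indexes the pivot columns of an echelon basis of $U$, so $|\mathcal B|=|\mathcal A|$ and $\pi_{\mathcal B}\ne0$. Pivot columns minimize total degree among all nonzero maximal minors, so $\deg\mathcal B\le\deg\mathcal A$. This contradiction proves the claim.

In case (i), apply Lemma 4.1(b) to $W/M$ and then Lemma 4.2(b). We obtain a polynomial with a better label within distance 1 of $P$, and the induction hypothesis finishes the proof. In case (ii), either $\mathcal B$ is better and we are again done, or the same labels are better than $\mathcal B$ as are better than $\mathcal A$. After increasing $M$, we may thus assume that $\mathcal A$ is closed. Put $V=V_{\mathcal A}$.

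*Step 2: good scales.* By Lemma 4.2(c), there are $\epsilon$ and $M_1$ such that for every $w\in\Omega=B(z,\epsilon r)$ we can choose

$$P_w\in P+V,\qquad|P_w-P|_{z,r}\le1,$$

of type $(\mathcal A,i+2,M_1)$ at $(w,r)$. Call its witness $U_w$. For $\rho\le r$, call $(w,\rho)$ *$(i',M')$-good* if some $\hat P$ with $|\hat P-P_w|_{w,\rho}\le1$ has type $(\mathcal B,i',M')$ at $(w,\rho)$, with $\mathcal B$ better than $\mathcal A$. Put $\vartheta=1/(2^{N+1}M_1+2)$.

*Claim 1.* Let $i'\le i+2$, $P'\in\Gamma_{i'}(w,M')$, and $Y\in V$. If

$$|P'-P_w|_{w,\rho}\ge1,\qquad|P'-P_w-Y|_{w,\rho}\le\vartheta|Y|_{w,\rho},$$

then $(w,\rho)$ is $(i',M'')$-good, where $M''$ depends on $M'$ and the earlier constants.

By Lemma 4.2(a), either $P_w$ itself has a better label at $(w,\rho)$, or $\pi_{\mathcal A}(U_w;w,\rho)\ge2^{-N}/M_1$. In the second case, $Y$ has distance at least $2\vartheta|Y|_{w,\rho}$ from $U_w$. So $P'-P_w$ has distance at least $\frac\vartheta2|P'-P_w|_{w,\rho}$ from $U_w$. Apply Lemma 4.2(b) to the point of the segment $[P_w,P']$ at distance 1 from $P_w$.

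*Claim 2.* There is an $M_2$ such that, if $(w,\rho)$ is not $(i+1,M_2)$-good, then $|P_{w'}-P_w|_{w,\rho}\lesssim1$ for all $w'\in\Omega$ with $|w'-w|\le\rho$.

Indeed, Lemma 4.1(a) and (9) give $P'\in\Gamma_{i+1}(w,M_1)$ with $|P'-P_{w'}|_{w,\rho}\lesssim1$. If $Y=P_{w'}-P_w\in V$ had sufficiently large norm, Claim 1 would apply. Take $M_2$ to be the constant that Claim 1 gives for $M'=M_1$.

*Claim 3.* There are $\epsilon_1\in(0,1]$ and $M_3$ with the following property. If $(w',\rho')$ is $(i+1,M_2)$-good, $w\in\Omega$, $|w-w'|\le\epsilon_1\rho'$, and $\rho\le\rho'$, then $(w,\rho)$ is $(i,M_3)$-good.

Apply Lemma 4.2(c) and then (a) to the polynomial that makes $(w',\rho')$ good. This gives a $\tilde P$ of type $(\mathcal B,i,M')$ at $(w,\rho)$, with $\mathcal B$ better than $\mathcal A$ and $M'\lesssim1$. By (8) and (9), $|\tilde P-P_w|_{w,r}\lesssim1$.

Write $\tilde P-P_w=W+Y$ with $W\in U_w$ and $Y\in V$. Then $|W|_{w,r}\lesssim1$. For a small constant $t\in(0,1)$, (12) gives $P_w-\frac t{1-t}W\in\Gamma_i(w,M_1)$. Therefore

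$$P_w+tY=t\tilde P+(1-t)\Big(P_w-\frac t{1-t}W\Big)$$

has type $(\mathcal B,i,\max\{M',M_1\}/t)$ at $(w,\rho)$, by convexity. If $|tY|_{w,\rho}\le1$, the pair is good. Otherwise Claim 1 applies to $P_w+tY$.

*Step 3: local solutions.* Choose $\rho_0\in(0,r]$ smaller than half the distance between any two distinct data points. For $w\in\Omega$, define

$$\rho(w)=\max\Big\{\rho_0,\ \sup\big(\rho'-|w-w'|/\epsilon_1\big)\Big\},$$

where the supremum is over all $(i+1,M_2)$-good pairs $(w',\rho')$. This function is at most $r$ and is Lipschitz with constant $1/\epsilon_1$. Moreover,

$$|P_{w'}-P_w|_{w,R}\lesssim1\qquad\text{if }w,w'\in\Omega,\quad R\ge\max\{\rho(w),|w-w'|\}.\tag{13}$$

For $2R\le r$, this follows from Claim 2 and (8), since $(w,2R)$ is not $(i+1,M_2)$-good. For $2R>r$, it follows from $|P_{w'}-P_w|_{z,r}\le2$.

We next show that, for a constant $\epsilon_2\le\epsilon_1/4$, each ball $B_w=B(w,\epsilon_2\rho(w))$ carries a function $F_w$ that fits the data in $B_w$ and satisfies

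$$[F_w]+|T_wF_w-P_w|_{w,\rho(w)}\lesssim1.\tag{14}$$

If $\rho(w)>\rho_0$, Claim 3 shows that $(w,\rho(w)/2)$ is $(i,M_3)$-good, and the induction hypothesis supplies $F_w$. If $\rho(w)=\rho_0$, the ball contains at most one data location. If it contains none, take $F_w=P_w$. If it contains $z_j$, take the polynomial in $\Gamma_0(z_j,M_1)$ obtained from $P_w$ by Lemma 4.1(a). This polynomial fits every index at that location.

*Step 4: gluing.* If $B_w$ meets $B_{w'}$, then $\rho(w')\le\frac53\rho(w)$ and $|w-w'|\le\rho(w)$. Choose a maximal family of centers in $\Omega$ whose balls, shrunk by the factor 6, are disjoint. The balls of half radius cover $\Omega$, and each $B_v$, $v\in\Omega$, meets boundedly many balls of the family. Hence there are nonnegative cutoffs $\theta_w$ at $(w,\rho(w))$, supported in $B_w$, that sum to 1 on $\Omega$.

Put $F=\sum_w\theta_wF_w$. Since intervals are convex, $F$ fits all data in $\Omega$. For $v\in\Omega$, write $F-P_v=\sum_w\theta_w(F_w-P_v)$ on $B_v\cap\Omega$. By (10), (13), and (14), the seminorm of $F$ on $B_v\cap\Omega$ is $\lesssim1$, and

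$$|T_vF-P_v|_{v,\rho(v)}\lesssim1.\tag{15}$$

If $v'\in\Omega\setminus B_v$, then $R=\max\{\rho(v),\rho(v'),|v-v'|\}\lesssim|v-v'|$. By (13) and (15), $|T_vF-T_{v'}F|_{v,R}\lesssim1$. So the derivatives of order $\lfloor\nu\rfloor$ at $v$ and $v'$ differ by $\lesssim|v-v'|^\beta$. Thus $[F]\lesssim1$ on $\Omega$. Taking $v=z$ in (15) gives $|T_zF-P|_{z,r}\lesssim1$. ∎

**Proposition 4.1** *There is an integer $k_0$, depending only on $p$ and $\nu$, with the following property. Let $\omega>0$. If every $S$ with $|S|\le k_0$ is fitted by a function of $C^\nu$ norm at most $\omega$, then $\mathcal N$ is fitted by a function of $C^\nu$ norm $\lesssim\omega$.*

**Proof.** Scale the intervals so that $\omega=1$. Let $i=i(\emptyset)$ and $k_0=(N+1)^{i+1}$. For every $z$, the Helly argument of Lemma 4.1(a) gives $P\in\Gamma_i(z,1)$ with $|P|_{z,1}\lesssim1$. This $P$ has type $(\emptyset,i,1)$ at $(z,1)$. Lemma 4.3 then gives a local solution of bounded $C^\nu$ norm on every ball of a fixed radius. Combine these by a nonnegative partition of unity on a regular grid. ∎

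## 5 Convergence Rate Analysis

In this section we derive the rates that follow from (7). We measure both curvature and distance in the norm defined by $D$. Let $\bar X$ be the set of stationary points of (2).

**Assumption 1** *$|f(x')-f(x)-\nabla f(x)^T(x'-x)|\le\frac12\|x'-x\|_D^2$ for all $x,x'\in X$.*

**Assumption 2** **(a)** *$\bar X\ne\emptyset$, and there are $\tau,\epsilon>0$ such that $\operatorname{dist}_D(x,\bar X)\le\tau\|d_D(x;\mathcal N)\|_D$ whenever $x\in X$, $f(x)\le f(x^0)$, and $\|d_D(x;\mathcal N)\|_D\le\epsilon$.*

**(b)** *The distances between points of $\bar X$ with different objective values are bounded away from zero.*

These assumptions follow from the hypotheses of [19, Theorem 5.1]. If $\nabla f$ is Lipschitz on $X$, any $D\succ0$ satisfies Assumption 1 after multiplication by a scalar. The residuals for $D$ and for the identity are comparable [19, Lemma 3.1], so the error bound assumed there implies Assumption 2(a). What we gain is the freedom to make $\tau$ small by choosing $D$ from (5).

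The first theorem covers nonconvex $f$. Its use of Assumption 2(b) follows [19].

**Theorem 5.1** *Let $D\succ0$ have the form (5), and let Assumptions 1 and 2 hold. Then either $f(x^k)\to-\infty$, or $x^k$ converges R-linearly to some $\bar x\in\bar X$ and, for all large $k$,*

$$f(x^{k+1})-f(\bar x)\le\Big(1-\frac{c}{n(1+2\tau^2)}\Big)\big(f(x^k)-f(\bar x)\big).$$

**Proof.** Put $q^k=-q_D(x^k;\mathcal N)$. Assumption 1 and (7) give

$$f(x^k)-f(x^{k+1})\ge-q_D(x^k;\mathcal J^k)\ge\max\Big\{\frac cnq^k,\ \frac12\|x^{k+1}-x^k\|_D^2\Big\}.\tag{16}$$

Suppose $f(x^k)$ is bounded below. Then $q^k\to0$ and $x^{k+1}-x^k\to0$. Let $\bar x^k\in\bar X$ be nearest to $x^k$ in $\|\cdot\|_D$. Assumption 2(a) gives $\|x^k-\bar x^k\|_D^2\le2\tau^2q^k$ for large $k$. Hence $\bar x^{k+1}-\bar x^k\to0$, and Assumption 2(b) shows that $f(\bar x^k)$ eventually equals a constant $\bar f$.

Stationarity and Assumption 1 give $f(x^k)\ge\bar f-\frac12\|x^k-\bar x^k\|_D^2$. Since $f(x^k)$ is nonincreasing, it follows that $f(x^k)\ge\bar f$. Using $d=\bar x^k-x^k$ in (6), and Assumption 1 again, we obtain

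$$-q^k\le\bar f-f(x^k)+\|\bar x^k-x^k\|_D^2.$$

Thus $f(x^k)-\bar f\le(1+2\tau^2)q^k$, and (16) gives the stated contraction toward $\bar f$. By (16), the steps are bounded by a geometric sequence. So $x^k$ converges R-linearly. Its limit lies in the closed set $\bar X$ and has value $\bar f$. ∎

For convex problems the rate holds from the first iteration. Part (b) is our main result.

**Theorem 5.2** *Let $D$ have the form (5).*

**(a)** *Suppose $D\succ0$, $f$ is convex, $\bar X\ne\emptyset$, and Assumption 1 holds. If $f(x)-f^*\ge\frac\gamma2\operatorname{dist}_D(x,\bar X)^2$ on $X$, where $0<\gamma\le1$, then*

$$f(x^{k+1})-f^*\le\Big(1-\frac{c\gamma}{4n}\Big)(f(x^k)-f^*)\qquad\forall k.$$

**(b)** *If $f$ is quadratic with Hessian $D$ and is bounded below on $X$, then*

$$f(x^{k+1})-f^*\le\Big(1-\frac cn\Big)(f(x^k)-f^*)\qquad\forall k.$$

*In particular, (3) holds for the SVM QP (1) with any Sobolev kernel of noninteger order, using working sets of at most $2\ell_0$ variables. Neither $c$ nor $\ell_0$ depends on $n$, the points, the labels, the bandwidth, $C$, or $x^0$.*

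**Proof.** Inequality (16) holds in both cases.

(a) Let $\bar x$ be a minimizer nearest to $x^k$. Taking $d=\alpha(\bar x-x^k)$ in (6) gives $q^k\ge(\alpha-\alpha^2/\gamma)(f(x^k)-f^*)$ for $\alpha\in[0,1]$. Choose $\alpha=\gamma/2$.

(b) The model in (6) is exact, so $q^k=f(x^k)-f^*$. ∎

## 6 Working Set Selection

It remains to justify Step 1 of the method. We construct the working set, bound the cost of finding it, and compare it with existing choices.

### 6.1 A working set satisfying (7)

Fix $x\in X$, and let $g$ and $\phi_j$ be as in Lemma 3.1. We test all subsets of size at most $k_0$ at once through one system of linear inequalities. This system is related to the iterated refinements of sets of Taylor polynomials in [8, 9].

Let $L\ge1$ be the least integer such that $2^{1-L}$ is smaller than every distance between distinct data points. A *cell of level* $i\in\{1,\dots,L\}$ is a closed ball of radius $2^{-i}$ centered in $2^{-i}\mathbb Z^p$. A point belongs to at most $3^p$ cells of each level. Every set of diameter at most $2^{-i}$ lies in a cell of level $i$. A cell of level $L$ contains at most one data location.

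A *chain* $\sigma$ is a sequence of at most $k_0$ cells, with strictly increasing levels, that have a data point in common. Choose such a point $w_\sigma$. Let $r_\sigma$ be the radius of the last cell, and let $\sigma^-$ be the chain without that cell. For the empty chain, put $r_\emptyset=1$ and $P_\emptyset=0$.

For $\omega>0$ and $\mathcal J\subseteq\mathcal N$, the system $\Sigma(\omega,\mathcal J)$ has unknowns $y\in\Re^m$ and $P_\sigma\in\mathcal P$, one for each nonempty chain. It has two kinds of constraints:

- *Link constraints.* The coefficients of $P_\sigma-P_{\sigma^-}$ at $(w_\sigma,r_{\sigma^-})$ lie in $[-\omega,\omega]$.
- *Data constraints.* If $\sigma$ ends at level $L$, $j\in\mathcal J$, and $z_j=w_\sigma$, then
$$\phi_j\big(g_j+a_jP_\sigma(z_j)+A_j^Ty\big)\le\omega^2.$$

A sublevel set of $\phi_j$ is a closed interval, so each data constraint consists of at most two linear inequalities. The whole system has size $O(nL^{k_0})$.

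**Lemma 6.1** *There are $c_1,c_2\ge1$, depending only on the kernel, such that the following hold.*

**(a)** *If $\Sigma(\omega,\mathcal N)$ is feasible, then $-q_D(x;\mathcal N)\le c_1n\omega^2$.*

**(b)** *If $\Sigma(\omega,\mathcal J)$ is infeasible, then $-q_D(x;\mathcal J)\ge\omega^2/c_2$.*

**(c)** *If $\mathcal J$ is inclusion-minimal with $\Sigma(\omega,\mathcal J)$ infeasible, then $|\mathcal J|\le(m+1)(N+1)^{k_0}$.*

**Proof.** (a) Fix a solution and put $I_j=\{t\mid\phi_j(g_j+a_jt+A_j^Ty)\le\omega^2\}$. Let $|S|\le k_0$. We arrange the locations of $S$ in a tree of clusters, each with a chain. The root is the whole set, with the empty chain.

To split a cluster with chain $\sigma$, join two of its points when their distance is at most $r_\sigma/(2k_0)$. Its children are the connected components. Each child has diameter less than $r_\sigma/2$. Take the largest $i\le L$ such that this diameter is at most $2^{-i}$, and extend $\sigma$ by a cell of level $i$ containing the child.

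Split the root, and then every cluster with more than one location. Such a nonroot cluster has level below $L$ and diameter greater than $r_\sigma/2$, so it has at least two children. Hence all chains have length at most $k_0$, and the chains of the leaves end at level $L$.

For a nonroot cluster $T$ with chain $\sigma(T)$, every other location of $S$ is farther than $r_{\sigma(T)^-}/(2k_0)$ from $T$. So there is a cutoff $\theta_T$ at $(w_{\sigma(T)},r_{\sigma(T)^-})$ that equals 1 on $T$ and 0 at the other locations. Put

$$F_S=\sum_T\theta_T\,(P_{\sigma(T)}-P_{\sigma(T)^-}).$$

There are at most $k_0^2$ terms, so the link constraints and (10) give $\|F_S\|_{C^\nu}\lesssim\omega$. At $z_j$, $j\in S$, the sum telescopes to the value of the leaf polynomial, which lies in $I_j$. Thus $F_S$ fits $S$.

Proposition 4.1 and Lemma 3.2 now give an $h$ that fits $\mathcal N$ and has $\|h\|_{\mathcal H}^2\lesssim n\omega^2$. Insert $(h,y)$ in (11). Each of the $n$ terms in the sum is at most $\omega^2$, which proves (a).

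(b) Suppose $-q_D(x;\mathcal J)<\omega^2/c_2$, and let $(h,y)$ attain (11). All terms in (11) are nonnegative. Hence each $\phi_j$ term is at most $\omega^2$, and $\|h\|_{C^\nu}\lesssim\omega/\sqrt{c_2}$. The polynomials $P_\sigma=T_{w_\sigma}h$ satisfy the data constraints. By (9), they also satisfy the link constraints if $c_2$ is large enough. So the system is feasible.

(c) Arrange the chains in a tree by extension, and attach each data constraint as a leaf below its chain. The subtree at $\sigma$, including the link constraint of $\sigma$, defines a polyhedron of values $(y,P_{\sigma^-})$ for which it can be satisfied. Let the subtree have height $t$. We claim that its polyhedron is the intersection of those obtained by retaining at most $(N+1)^t$ of its data constraints.

The corresponding statement is trivial for a single data constraint. Suppose it holds for the children of $\sigma$, and fix $(y,P_{\sigma^-})$ outside the polyhedron. Each child restricts $P_\sigma$ to a finite intersection of convex sets, each involving at most $(N+1)^{t-1}$ data constraints. Within the box given by the link constraint, these sets have no common point. By Helly's theorem, at most $N+1$ of them already have none. This proves the claim. One more application of Helly's theorem, to $y\in\Re^m$, proves (c). ∎

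**Proposition 6.1** *Let $\ell_0=(N+1)^{k_0}$ and $c=1/(4c_1c_2)$. For every $D$ of the form (5) and every $x\in X$ with $q_D(x;\mathcal N)>-\infty$, some nonempty $\mathcal J$ satisfies*

$$|\mathcal J|\le(m+1)\ell_0,\qquad q_D(x;\mathcal J)\le\frac cn\,q_D(x;\mathcal N).$$

**Proof.** If $q_D(x;\mathcal N)=0$, any singleton works. Otherwise, Lemma 6.1 shows that $\Sigma(\omega,\mathcal N)$ is feasible for large $\omega$ and infeasible for small $\omega$. By doubling or halving, find $\omega$ such that $\Sigma(2\omega,\mathcal N)$ is feasible and $\Sigma(\omega,\mathcal N)$ is not. Choose a minimal $\mathcal J$ with $\Sigma(\omega,\mathcal J)$ infeasible. It is nonempty, it has the required size, and

$$-q_D(x;\mathcal J)\ge\omega^2/c_2\ge-q_D(x;\mathcal N)/(4c_1c_2n).\qquad∎$$

### 6.2 Cost of finding the working set

We count operations on real numbers, including square roots, rounding, and kernel evaluations. The kernel and $m$ are fixed. The spacing of the data enters only through its logarithm $L$, and only in the cost.

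We use Clarkson's iterative algorithm [4] in the abstract form of [10]. Consider $R$ polyhedral constraints in bounded dimension, and suppose we seek the point that lexicographically minimizes the absolute values of the coordinates. This point is unique for every feasible subfamily. By Helly's theorem, the optimum, or infeasibility, is determined by boundedly many constraints. Clarkson's algorithm then finishes in $O(\log(R+1))$ expected rounds. A round solves one problem with boundedly many constraints and tests its solution against all constraints.

**Proposition 6.2** *Given $\nabla f(x)$ and $\omega$, one can decide the feasibility of $\Sigma(\omega,\mathcal N)$, and find a minimal infeasible $\mathcal J$ if there is one, in $n(L+\log n)^{O(1)}$ expected operations.*

**Proof.** Consider a problem with boundedly many explicit variables and inequalities, together with a list of subtrees of height at most $t$ and total size $R\ge2$. Each subtree is one polyhedral constraint on the explicit variables. We show by induction that the problem can be solved in $O(R\log^{t+1}R)$ expected operations.

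For $t=0$, Clarkson's algorithm applies directly. For $t>0$, apply it with the subtrees as constraints. To solve a sampled problem, append the root polynomials of its boundedly many subtrees to the explicit variables, last in the lexicographic order. Their link constraints become explicit, and their children have height at most $t-1$. To test a subtree, do the same with the old variables fixed. A round therefore costs $O(R\log^tR)$ in expectation. The recursion has depth at most $k_0$, so all dimensions remain bounded. Taking $R=O(nL^{k_0})$ gives the feasibility test.

To extract a minimal set, begin with $\mathcal J=\emptyset$. Use bisection to find the shortest prefix of $1,\dots,n$ whose union with $\mathcal J$ is infeasible, and add the last index of that prefix to $\mathcal J$. Repeat until $\mathcal J$ itself is infeasible. The chosen indices decrease, and removing any one of them leaves a subset of a set known to be feasible. So $\mathcal J$ is minimal. By Lemma 6.1(c), this takes $O(\log n)$ tests. ∎

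**Corollary 6.1** *For (1) with a Sobolev kernel of noninteger order, $C<\infty$, and $x^0=0$, the method reaches $f(x^k)-f^*\le\varepsilon$ in $O(n\log(2+nC/\varepsilon))$ iterations. The total expected cost is*

$$n^2\log(2+nC/\varepsilon)\,(L+\log n)^{O(1)}.$$

**Proof.** Put $\Delta_k=f(x^k)-f^*$ and $\Delta_{-1}=nC\ge\Delta_0$. Theorem 5.2(b) gives the iteration bound.

Start the first search at $\omega^2=nC$, and each later search at the previously accepted value. By Lemma 6.1, the accepted value satisfies $\Delta_k/(4c_1n)\le\omega^2\le c_2\Delta_k$. Iteration $k$ therefore tries $O(\log n+\log(\Delta_{k-1}/\Delta_k))$ values. The second term telescopes over the iterations with $\Delta_k>\varepsilon$. Solving (6) on the working set costs $O(1)$, and updating the gradient costs $O(n)$. Now apply Proposition 6.2. ∎

### 6.3 Comparison with existing working sets

The working sets of [13] come from a linear model, and those of [19] from a diagonal quadratic model. Both need only $m+1$ variables, so for diagonal $D$ they are preferable to ours. The rule of [5] uses entries of $Q$ but updates two variables. The following result shows that our dependence on $n$ is optimal. It also shows that, for smoother kernels, no improved choice of pairs can yield (3).

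**Proposition 6.3** *Consider (1) with $x^0=0$. Say that the error is halved when $f(x^k)\le f^*/2$.*

**(a)** *Suppose $K$ has the form (4), $a^Te=0$, and $C\le1/(nK(0,0))$. Any feasible sequence that changes at most $\ell$ variables per iteration needs at least $n/(4\ell)$ iterations to halve the error.*

**(b)** *Let $t\ge0$ be an integer, $n=\binom{p+t}{p}+1$, and $C=\infty$. Let $K$ be a Sobolev kernel of order $\nu>t$, or the Gaussian kernel $\exp(-\|z-z'\|^2)$. For every $k\ge1$, there is a set of $n$ labeled points on which no sequence of $k$ exact minimizations over proper subsets of $\mathcal N$ halves the error.*

**Proof.** (a) Since $|Q_{ij}|\le K(0,0)$, we have $f^*\le f(Ce)\le-nC/2$. On the other hand, $f(x^k)\ge-e^Tx^k\ge-k\ell C$.

(b) Choose generic points $\zeta_1,\dots,\zeta_n$, so that interpolation by polynomials of degree at most $t$ is uniquely solvable on any $n-1$ of them. There is a vector $w$, with no zero entry, such that $\sum_jw_jP(\zeta_j)=0$ for all these polynomials. Set $a_j=\operatorname{sign}w_j$ and $z_j=\delta\zeta_j$, where $0<\delta\le1$. The points are distinct, so $Q\succ0$ and $f^*$ is finite. Constants below are independent of $\delta$ and $k$. We use

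$$\|v\|_Q=\sup\Big\{\sum_ja_jv_jh(z_j)\ \Big|\ \|h\|_{\mathcal H}\le1\Big\}.$$

For either kernel, $\mathcal H$ embeds in $C^{\nu'}$ for some $\nu'\in(t,t+1)$. The vector $\tilde x=(|w_j|)_j$ spans a feasible ray, and Taylor's theorem gives $\|\tilde x\|_Q\lesssim\delta^{\nu'}$. Minimizing along this ray shows that $-f^*\gtrsim\delta^{-2\nu'}$.

Now let $v\ne0$ have a zero entry, and put $\psi(z)=\exp(-\|z\|^2)$. For either kernel, $\psi$ times any polynomial belongs to $\mathcal H$. At the other $n-1$ indices, interpolate $P(\zeta_j)=a_jv_j/(\|v\|\psi(z_j))$ by a polynomial of degree at most $t$. Its coefficients are bounded. So $h(z)=\delta^t\psi(z)P(z/\delta)$ has bounded norm, and testing with $h$ gives $\|v\|_Q\gtrsim\delta^t\|v\|$.

An exact minimization with step $v^i$ decreases $f$ by at least $\frac12\|v^i\|_Q^2$. With $\Phi=-f(x^k)\le e^Tx^k$, the Cauchy-Schwarz inequality gives

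$$\Phi\gtrsim\delta^{2t}\sum_{i<k}\|v^i\|^2\gtrsim\delta^{2t}(e^Tx^k)^2/k\ge\delta^{2t}\Phi^2/k.$$

Thus $\Phi\lesssim k\delta^{-2t}$, which is less than $-f^*/2$ for small $\delta$. ∎

Taking $t=\lfloor\nu\rfloor$ shows that a data-independent rate for exact block minimization requires working sets of at least $N+1$ variables. For $\nu>1$, pairs never suffice, and dependence on $p$ is unavoidable. For the Gaussian kernel, $t$ is arbitrary, so no bounded size suffices even when $p=1$.

## 7 Conclusions and Extensions

We have shown that the Gauss-Southwell-$q$ rule admits dense Sobolev kernel matrices as scaling matrices, with bounded working sets and a constant of the optimal order $1/n$. This answers the question of Tseng and Yun about nondiagonal scaling for that class. For the corresponding SVMs, it replaces their asymptotic rate by a global rate that is independent of the data. Theorem 5.2(b) also covers the $\nu$-SVM, which has two equality constraints, and the least-squares SVM, which has $\lambda>0$.

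Some questions remain. Our $\ell_0$ is far larger than the lower bound $N+1$, and we have not implemented the method. What is the smallest admissible working set size? At integer orders the Sobolev embedding used in Lemma 6.1(b) fails, and we do not know whether (3) holds. Finally, can the logarithmic factors in Proposition 6.2 be removed?
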